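# Minimax structure identification for generalized varying coefficient partially linear models under exact concurvity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods for separating constant from varying coefficients rely on the covariates varying at each fixed value of the index. Covariates that are continuous in time or space do not vary in this way. We determine how small a departure from constancy can still be identified. The index lies in $[0,1]^D$, and the coefficients are nonrandom Hölder functions of known order $r>D/2$. A fixed number of covariates form a Gaussian field whose known covariance is comparable to the Matérn covariance of smoothness $H$. For $0<H<r+D/2$ and exponential family responses, the minimax $L_2$ separation rate is
$$\max\left\{n^{-2r/(4r+D)},\ N^{-(4r+D)/(8r+4D)}\right\},\qquad N=n^{1-2H/(2r+D)}.$$
The second term is smaller than the classical testing rate at sample size $N$. Concurvity leaves the classical rate unchanged exactly when $H\le D^2(2r+D)/\{2(4r+D)^2\}$. For $H>r+D/2$ no vanishing separation suffices. The optimal procedure needs only the link function and moment bounds for the response.

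**Keywords:** Concurvity, Gaussian integration by parts, Minimax separation rate, Structure identification.

**Mathematics Subject Classification (2020):** 62G10, 62C20, 62J12.

## 1. Introduction

The generalized varying coefficient partially linear model (GVCPLM) lets some effects change with an index $T$ and keeps the others constant. For a known link $g$,
$$g\{E(Y\mid \mathbf X,T)\}=\phi_0(T)+\sum_{j\in S_1}\beta_jX_j+\sum_{j\in S_2}\phi_j(T)X_j, \tag{1.1}$$
where $S_1,S_2$ is an unknown partition of $\{1,\dots,p\}$. The partition has been estimated by testing (Cai, Fan and Li 2000 [2]), by cross-validation (Xia, Zhang and Tong 2004 [18]) and by penalization (Hu and Xia 2012 [9]; Li, Ke and Zhang 2015 [12]). Wang, Wang and Amin (2018) [17] use splines and the group SCAD penalty, and require every nonconstant part to exceed the estimation error. The benchmark for such problems is the smaller testing rate $n^{-2r/(4r+D)}$, for smoothness $r$ and index dimension $D$ (Ingster and Suslina 2003 [11]; Fan, Zhang and Zhang 2001 [6]).

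This theory needs the covariates to vary given $T$. In [17] the eigenvalue bounds for the spline design are deduced from their condition (A3) on the marginal Gram matrix, but they do not follow from it. For example, the covariates $1$ and $1+T$ have a nonsingular Gram matrix, yet the coefficient pairs $(1+t,0)$ and $(0,1)$ give the same model.

The difficulty is a practical one. When $T$ is time or location, covariates such as prices, temperature or pollution are often readings $\mathbf X(T)$ of one continuous random field (Gelfand et al. 2003 [8]). Given the field, the conditional Gram matrix has rank one at every point. We call this *exact concurvity*, and ask how weak a variation can then be identified.

We answer the question for fixed $p$, nonrandom coefficients of smoothness $r>D/2$, and a Gaussian field with known covariance of Matérn type and smoothness $H$. For $0<H<r+D/2$ and exponential family responses, the answer is
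$$\rho_n=\max\left\{n^{-2r/(4r+D)},\ N^{-(4r+D)/(8r+4D)}\right\},\qquad N=n^{1-2H/(2r+D)}, \tag{1.2}$$
with no logarithmic gap. Theorem 2.2 is the lower bound and Theorem 2.7 is the upper bound.

The number $N$ measures the information that the small fluctuations of a covariate carry about its coefficient. One might therefore expect the rate $N^{-2r/(4r+D)}$, but (1.2) is faster by a power of $n$. The reason is that a rapidly varying $\phi_j$ multiplies the level of $X_j$ as well as its fluctuations, and the two traces can be correlated with each other. When
$$H\le H_*:=\frac{D^2(2r+D)}{2(4r+D)^2},$$
the classical rate is recovered in full.

The closest work concerns a slope that is assumed to be constant. Bolin and Wallin (2024) [1] study generalized least squares under infill asymptotics. Datta and Stein (2025) [4] show by local differencing that the slope is estimable when the covariate is less than $D/2$ degrees smoother than a Gaussian confounder, and that this threshold is sharp. Our condition $H<r+D/2$ is its counterpart, and our local contrasts follow the same idea. Huang (2026) [10] gives a minimax rate for a constant slope in a spectral model. For time-varying cointegration, Phillips, Li and Gao (2017) [15] and Li, Phillips and Gao (2020) [13] analyse the degeneracy of the local Gram matrix and derive limit laws for kernel estimators. We know of no earlier minimax separation rate for constancy under exact concurvity.

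Section 2 gives the procedure, the theorems and their proofs. Section 3 evaluates the rate in examples, and Section 4 concludes.

## 2. Identification for the GVCPLM under Exact Concurvity

We observe $(T_i,\mathbf X(T_i),Y_i)$, where $\mathbf X=(X_1,\dots,X_p)^\top$ is a random field on $[0,1]^D$. With $\mu=g^{-1}$, the conditional mean of $Y_i$ is $\mu\{\eta(T_i)\}$, where
$$\eta=\phi_0+\sum_{k=1}^p\phi_kX_k .$$
The target is $S_2=\{j\ge1:\phi_j\text{ is not constant}\}$, and the intercept is a nuisance function. We split the sample into halves and write $n$ for the size of each, which affects only constants. The notation $\lesssim$ and $\asymp$ hides constants that do not depend on $n$ or on the coefficients.

### 2.1. Spline Approximation

For $0<H<r+D/2$, choose powers of two with
$$\lambda_0\asymp n^{-2/(4r+D)},\qquad h\asymp n^{-1/(2r+D)},\qquad b\asymp N^{-1/(2r+D)}.$$
Then $N\asymp nh^{2H}$ and $\rho_n\asymp\lambda_0^r+b^{r+D/4}$. Moreover,
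$$b^rN^{-1/2}\asymp b^{-D/2}N^{-1}\lesssim\rho_n^2,\qquad N^{-1/2}+h^{D/2}b^r\lesssim b^{D/4}\rho_n. \tag{2.1}$$
The quantities $\lambda_0/h$, $h/b$, $b$ and $(n\lambda_0^{3D/2})^{-1}$ decrease like powers of $n$, the last because $r>D/2$.

Let $\mathcal D_\lambda$ be the partition of $[0,1]^D$ into dyadic cubes of side $\lambda$. We identify a function with its values on the first half of the sample. Put $\langle u,v\rangle=n^{-1}\sum_{i\le n}u_iv_i$, with norm $\|\cdot\|$. For $I\in\mathcal D_\lambda$, write
$$\|u\|_I=\|1_Iu\|,\qquad |u|_I=\lambda^{-D/2}\|u\|_I.$$
The Lebesgue norm is $\|\cdot\|_2$ and the Frobenius norm is $\|\cdot\|_F$.

Let $\mathcal P_k$ be the polynomials of degree at most $k$. Set $m=\lceil r\rceil-1$ and $M=m+\lfloor H\rfloor$. Fix the index $j$ to be classified. The spline space $V_\lambda$ consists of the functions that on each cube of $\mathcal D_\lambda$ have the form
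$$q+\sum_{k\ne j}P_kX_k,\qquad q\in\mathcal P_M,\quad P_k\in\mathcal P_m .$$
The space $V_\lambda^+$ also allows $k=j$. Let $\Pi_\lambda$ be the orthogonal projection on $V_\lambda$, and let $\Pi_\lambda^\perp$ be its complement. The spaces are nested, and $\Pi_\lambda$ is block diagonal with bounded rank on each cube.

### 2.2. Approach

*Working responses.* On the second half of the sample, let $\widehat\eta$ minimize
$$\sum_i\Big\{\int_0^{v(T_i)}\mu(x)\,dx-Y_iv(T_i)\Big\}$$
over $v\in V_h^+$, with $\widehat\eta=0$ if there is no minimizer. On the first half, set
$$\widetilde Y_i=\widehat\eta(T_i)+\frac{Y_i-\mu\{\widehat\eta(T_i)\}}{\mu'\{\widehat\eta(T_i)\}}.$$

*Weights.* For a function $u$, let $\xi(u)$ be the linear combination of $\{X_k(T_i):k\le p,\ i\le n\}$ that satisfies, given the design points,
$$\operatorname{Cov}\{\xi(u),X_k(T_i)\}=1\{k=j\}\,u(T_i).$$
Multiplying a statistic by $\xi(u)$ estimates its derivative when $X_j$ is moved in the direction $u$. This is the integration-by-parts weight of Malliavin calculus (Fournié et al. 1999 [7]). As in model-X testing (Candès et al. 2018 [3]), it uses the law of the covariates.

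*Local slopes.* Place rescaled copies of $K$ fixed smooth bumps with disjoint supports inside each $I\in\mathcal D_h$. Choose a combination $\psi_I$ of them, with coefficient vector of unit length, such that $\psi_I\mathcal P_M\perp V_h$. This imposes a bounded number of linear constraints, so a fixed $K$ suffices. The choice does not involve $X_j$ or the responses.

For a vector $z$, let $A_Iz=1_IP$, where $P\in\mathcal P_M$ minimizes $\|z-\psi_IP\|_I$. With $\xi_I=\xi(\psi_I)$, define
$$y(z)=\sum_{I\in\mathcal D_h}\xi_IA_Iz,\qquad \widehat\beta=\frac{\langle y(\widetilde Y),1\rangle}{\langle y(X_j),1\rangle}.$$
The vector $y(\widetilde Y)$ is a very noisy local estimate of $\phi_j$.

*Three statistics.* For a matrix $B$, put $B^{[\lambda]}=B-\Pi_\lambda^\perp\operatorname{diag}(B)\Pi_\lambda^\perp$. This nearly removes the diagonal, and with it the effect of the response variances. Let
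$$B_I=(A_I^\top\Pi_b^\perp)^{[h]},\qquad Q_\lambda=(\Pi_{\lambda/2}-\Pi_\lambda)^{[\lambda]}.$$
For dyadic $\lambda\in[\lambda_0,h]$, choose a dyadic $\ell_\lambda\in[\lambda,1]$ with $\ell_\lambda\asymp(\lambda_0/\lambda)^{(4r+D)/D}$. Thus $\ell_{\lambda_0}\asymp1$ and $\ell_h\asymp h$. For a cube $J$, let $\chi_J$ be a rescaled copy of a fixed smooth bump, equal to one on $J$. Define
$$
\begin{aligned}
U_1(z)&=\sum_{I\ne I'}(\xi_I\xi_{I'}-\kappa_{II'})\langle A_Iz,\Pi_bA_{I'}z\rangle,\\
U_2(z)&=\sum_I\xi_I\langle z,B_Iz\rangle,\\
U_3(z)&=\sum_{\lambda_0<\lambda\le h}\ \sum_{J\in\mathcal D_{\ell_\lambda}}\xi(\chi_J)\langle z,1_JQ_\lambda z\rangle .
\end{aligned}
$$
Here $I,I'$ range over $\mathcal D_h$, and $\kappa_{II'}$ is the covariance of $\xi_I$ and $\xi_{I'}$ given the design points and the other covariates.

The statistic $U_1$ measures the energy of the local slopes at scales coarser than $b$. The statistic $U_2$ correlates the local slopes with the residual of a coarse spline fit, and covers the scales between $h$ and $b$. At finer scales, $U_3$ asks whether the residual energy responds to the level of $X_j$. For a threshold $t_n$, the rule is
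$$j\in\widehat S_2\iff \max_{k\le3}|U_k(\widetilde Y-\widehat\beta X_j)|>t_n. \tag{2.2}$$

### 2.3. Asymptotic Results

Let $K_H(t)=\int_{\mathbb R^D}e^{i\omega^\top t}(1+|\omega|^2)^{-H-D/2}d\omega$ be the Matérn kernel of smoothness $H>0$. We use the following conditions, with $p$ and $D$ fixed.

- **(A1)** The $T_i$ are independent of $\mathbf X$ and i.i.d. on $[0,1]^D$, with a density bounded away from zero and infinity.
- **(A2)** $\mathbf X$ is a continuous centred Gaussian field with known covariance. Uniformly over finite linear combinations,
$$\operatorname{Var}\sum_{k,i}\nu_{ki}X_k(t_i)\asymp\sum_k\sum_{i,i'}\nu_{ki}\nu_{ki'}K_H(t_i-t_{i'}).$$
- **(A3)** The functions $\phi_0,\dots,\phi_p$ are nonrandom. Their derivatives up to order $m$ are bounded by $L$, and those of order $m$ are $(r-m)$-Hölder with constant $L$. Here $r>D/2$.
- **(A4)** $\mu\in C^2(\mathbb R)$ and $\mu'>0$. Given the field and the design points, the $Y_i$ are independent with means $\mu\{\eta(T_i)\}$. Each conditional absolute moment of $Y_i$ is at most a fixed locally bounded function of $\eta(T_i)$.
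- **(A5)** The conditional law of $Y_i$ belongs to a regular one-parameter exponential family whose natural parameter is a $C^2$ function of $\eta(T_i)$.

Condition (A2) allows nonstationary and cross-correlated covariates. Condition (A5) covers normal, logistic, probit and Poisson regression, and is needed only for the lower bound.

Let $\Theta(\rho)$ contain the coefficients satisfying (A3) for which $\|\phi_j-\int\phi_j\|_2\ge\rho$ for every $j\in S_2$. The minimax probability of misidentification is
$$\mathcal R_n(\rho)=\inf_{\widehat S}\ \sup_{\phi\in\Theta(\rho)}\Pr(\widehat S\ne S_2).$$

Write $\|\cdot\|_*$ for the Sobolev norm of order $H+D/2$ on $\mathbb R^D$. A *bump family at scale* $\ell\le1$ is a family $u_a(t)=\bar u_a\{(t-t_a)/\ell\}$ with distinct $t_a\in\ell\mathbb Z^D$, where the $\bar u_a$ have uniformly bounded supports and derivatives. Both $\{\psi_I\}$ and $\{\chi_J:J\in\mathcal D_\ell\}$ are such families.

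**2.1. Lemma.** *Suppose that (A2) holds.*

*(i) On every cube $I\subset[0,1]^D$ of side $\lambda$, we can write $\mathbf X=\mathbf X^I+\lambda^H\widetilde{\mathbf X}^I$, where $\mathbf X^I$ is a polynomial of degree at most $\lfloor H\rfloor$. Both $\mathbf X^I$ and $\widetilde{\mathbf X}^I$ are centred Gaussian, with uniformly bounded variances on $I$.*

*(ii) If $Z=\sum_{k,i}\nu_{ki}X_k(t_i)$, then $|\sum_i\nu_{ki}u(t_i)|^2\lesssim\|u\|_*^2\operatorname{Var}Z$ for each $k$. In particular, $\operatorname{Var}\xi(u)\lesssim\|u\|_*^2$.*

*(iii) A bump family at scale $\ell$ satisfies $\|\sum_ac_au_a\|_*^2\lesssim\ell^{-2H}\sum_ac_a^2$.*

*Proof.* For (i), interpolate at a rescaled fixed unisolvent set. The interpolation error at a point is the integral of $\mathbf X$ against a signed measure on $I$ that has bounded mass and annihilates $\mathcal P_{\lfloor H\rfloor}$. Its Fourier transform is $O[\min\{1,(\lambda|\omega|)^{\lfloor H\rfloor+1}\}]$. By (A2), the error has variance $O(\lambda^{2H})$.

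The first claim in (ii) follows from (A2) and the Cauchy–Schwarz inequality in the Fourier domain. For $Z=\xi(u)$ we have $\sum_i\nu_{ji}u(T_i)=\operatorname{Var}Z$, which gives the second claim.

In (iii), bounded overlap gives the bound $\ell^{D-2k}\sum c_a^2$ for the squared Sobolev norm of each integer order $k$. Interpolation completes the proof. □

**2.2. Theorem.** *(Lower Bound). Suppose that (A1)–(A5) hold, and let $\alpha>0$. There is $c>0$ such that*

*(i) if $0<H<r+D/2$, then $\liminf_n\mathcal R_n(c\rho_n)\ge1/2-\alpha$;*

*(ii) if $H>r+D/2$, then $\liminf_n\mathcal R_n(c)\ge1/2-\alpha$.*

*Proof.* We combine Ingster's random signs with a random intercept that masks the signal at all scales between $h$ and $b$. Set $\phi_k=0$ for $k\ge2$. For $I\in\mathcal D_b$, let $\vartheta_I$ be a rescaled copy of a fixed nonzero smooth function with integral zero, supported in the interior of $I$. We compare $\phi_1=0$ with $\phi_1=a\sum_I\pm\vartheta_I$, where the signs are independent and fair. The latter has $L_2$ norm of order $a$, and satisfies (A3) if $ab^{-r}$ is small.

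*The intercept.* Take smooth compactly supported wavelets with sufficiently many vanishing moments (Daubechies 1992 [5]), normalized in supremum norm. Expand $\vartheta_IX_1$, starting with scaling functions at a small fixed dyadic fraction of $b$. Every basis function that meets the support of $\vartheta_I$ is then supported in $I$. Stopping at scale $h$ gives
$$\vartheta_IX_1=\sum_\nu c_\nu\Psi_\nu+\upsilon_I .$$
Fix an integer $M'>r+D/2$. By Taylor's formula for $\vartheta_I$ and Lemma 2.1(i), a coefficient at scale $\lambda$ and the remainder satisfy
$$(Ec_\nu^4)^{1/4}\lesssim(\lambda/b)^{M'}+\lambda^H,\qquad \{E\upsilon_I(t)^4\}^{1/4}\lesssim(h/b)^{M'}+h^H. \tag{2.3}$$
The second bound follows by summing the first over $\lambda<h$.

Under both hypotheses, let $\phi_0=\sum_\nu\sigma_\nu\zeta_\nu\Psi_\nu$ on each $I$. The $\zeta_\nu$ are independent with a density $\pi$ whose fourth root is smooth and supported in $[-1,1]$. At scale $\lambda$ we take
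$$\sigma_\nu=c_0\lambda^rw_\lambda,\qquad w_\lambda=(\lambda/b)^\epsilon+(h/\lambda)^\epsilon,$$
with $\epsilon>0$ small. Scale $\lambda$ contributes $O(c_0w_\lambda)$ to the Hölder norm, and $\sum_\lambda w_\lambda\lesssim1$. So (A3) holds for small $c_0$.

*One cube.* Condition on the design points and on a field with $\sup|\mathbf X|\le C_\alpha$, where this event has probability at least $1-\alpha$. The cubes are now independent. For $\phi_1=\tau a\vartheta_I$ with $|\tau|\le1$, reveal the variables $x_\nu=\zeta_\nu+\tau ac_\nu/\sigma_\nu$ together with the responses in $I$. This can only increase the Hellinger distance. If $f(\cdot\mid\eta)$ is the response density, the joint density is
$$p_\tau=\prod_\nu\pi(x_\nu-\tau ac_\nu/\sigma_\nu)\prod_{T_i\in I}f\Big(Y_i\ \Big|\ \sum_\nu\sigma_\nu x_\nu\Psi_\nu(T_i)+\tau a\upsilon_I(T_i)\Big).$$
Put $q_\tau=p_\tau^{1/4}$, which is $C^2$ in $\tau$. The quadratic mean of $q_1^2$ and $q_{-1}^2$ exceeds their arithmetic mean by at most $(q_1-q_{-1})^2/2$. Hence
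$$\Big|\sqrt{(p_1+p_{-1})/2}-\sqrt{p_0}\Big|\le\tfrac12|q_1^2+q_{-1}^2-2q_0^2|+\tfrac12(q_1-q_{-1})^2 .$$
By Taylor's formula, the squared Hellinger distance between $p_0$ and $(p_1+p_{-1})/2$ is at most a constant times
$$\sup_\tau E_\tau\{(\partial_\tau\log p_\tau)^4+(\partial_\tau^2\log p_\tau)^2\}\lesssim\Phi_I^2,\qquad \Phi_I=a^2\Big\{\sum_\nu\frac{c_\nu^2}{\sigma_\nu^2}+\sum_{T_i\in I}\upsilon_I(T_i)^2\Big\}.$$
To see the last inequality, note that the prior scores are independent and centred, as are the response scores given $x$. The required moments are bounded by the choice of $\pi$ and by (A5). The second derivative is bounded by Minkowski's inequality.

*Summation.* There are $O\{(b/\lambda)^D\}$ terms at scale $\lambda$. For small $\epsilon$, (2.3) gives
$$
\begin{aligned}
a^{-2}(E\Phi_I^2)^{1/2}&\lesssim\sum_{h\le\lambda\le b}\Big(\frac b\lambda\Big)^D\frac{(\lambda/b)^{2M'}+\lambda^{2H}}{\lambda^{2r}w_\lambda^2}+nb^D\{(h/b)^{2M'}+h^{2H}\}\\
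&\lesssim b^{-2r}+b^DN\asymp b^{-2r}.
\end{aligned}
\tag{2.4}
$$
In the sum we used $w_\lambda\ge(\lambda/b)^\epsilon$ for the first term and $w_\lambda\ge(h/\lambda)^\epsilon$ for the second. Squared Hellinger distance is subadditive over cubes, so its total has expectation $O(a^4b^{-4r-D})$ on the conditioning event. If $a$ is a small multiple of $b^{r+D/4}$, the total variation distance between the two mixtures is at most $2\alpha$. Every rule then errs with probability at least $1/2-\alpha$ under one of them.

For the other term in $\rho_n$, use cubes of side $\lambda_0$, with $\phi_0=0$ and $\upsilon_I=\vartheta_IX_1$. The total is $O(a^4n^2\lambda_0^D)$, which is small when $a$ is a small multiple of $\lambda_0^r$. This proves (i).

For (ii), take $b=1$ and the same $h$. Using $w_\lambda\ge\lambda^\epsilon$ throughout, the first line of (2.4) is $O(1)$. A small constant $a$ is therefore admissible. □

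The construction also shows that (1.2) lies far below the estimation error. The squared Hellinger distance between $p_1$ and $p_{-1}$ is $O(\Phi_I)$. With $a$ a small multiple of $b^r$, Assouad's lemma (Tsybakov 2009 [16]) bounds the minimax root mean squared $L_2$ error for $\phi_1$ below by a multiple of $N^{-r/(2r+D)}$. A condition that places the signal above the estimation error, as in [17], thus cannot reach $\rho_n$.

We turn to the upper bound, and assume (A1)–(A4) and $0<H<r+D/2$ from now on. All stochastic orders are uniform in the coefficients, and $\epsilon>0$ is a sufficiently small constant.

By Chernoff's inequality, with probability tending to one every dyadic cube of side $\lambda\ge\lambda_0/\log n$ contains $\asymp n\lambda^D$ points from each half of the sample. We condition on such design points. On any fixed finite-dimensional space of smooth functions, rescaled to a dyadic cube $I$ of side at least $\lambda_0$, the norm $|\cdot|_I$ is then equivalent to the supremum norm. In particular, $A_I$ has entries $O\{(nh^D)^{-1}\}$ and bounded Frobenius norm. By construction,
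$$A_I\Pi_h=0,\qquad A_I(\psi_IP)=1_IP\quad(P\in\mathcal P_M). \tag{2.5}$$

Define
$$\Gamma=1+\sup|\mathbf X|+(\log n)^{-1}\max|\widetilde{\mathbf X}^I(T_i)|,$$
where the maximum is over dyadic cubes $I$ of side at least $\lambda_0$ and $T_i\in I$. Every moment of $\Gamma$ is bounded in $n$. Let $d$ be the $\|\cdot\|$-distance from $\phi_j$ to the functions that belong to $\mathcal P_M$ on each cube of $\mathcal D_h$.

**2.3. Lemma.** *(i) With probability tending to one, $\max_{T_i\in I}v(T_i)^2\le n^\epsilon|v|_I^2$ for all dyadic $\lambda\ge\lambda_0$, $I\in\mathcal D_\lambda$ and $v\in V_\lambda^+$. The maximum is over both halves, and either half may define $|v|_I$.*

*(ii) For each $\alpha>0$ there is $c_\alpha>0$ such that $\Pr(\|\Pi_h^\perp\phi_j\|\ge c_\alpha d)\ge1-\alpha$ for large $n$.*

*Proof.* Let $\mathcal E\supset\mathcal P_M$ be a nonrandom space of dimension at most $\dim\mathcal P_M+1$. Give $P\in\mathcal P_m^p$ its supremum norm on $I$. Measuring distances in $|\cdot|_I$, put
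$$\varsigma=\inf_{\|P\|_\infty=1}\operatorname{dist}(P^\top\widetilde{\mathbf X}^I,\mathcal E)=\lambda^{-H}\inf_{\|P\|_\infty=1}\operatorname{dist}(P^\top\mathbf X,\mathcal E).$$
We claim that for every fixed $k$ and large $n$,
$$\Pr(\varsigma\le x)\lesssim x^k,\qquad 0<x<1. \tag{2.6}$$

Fix $P$ and a component $P_l$ of norm at least $p^{-1/2}$. Take $K'$ rescaled bumps $u_a$ with disjoint supports in $I$. By Lemma 2.1(ii) and (iii), the sampled field is distributed as the sum of $c\lambda^H\sum_aZ_au_a$, placed in coordinate $l$, and an independent Gaussian vector. Here the $Z_a$ are independent standard normal variables.

The vectors $u_aP_l$ are orthogonal, with norms bounded below. Their span contains a subspace of dimension $K'-\dim\mathcal E$ orthogonal to $\mathcal E$. Projection on that subspace gives
$$\Pr\{\operatorname{dist}(P^\top\widetilde{\mathbf X}^I,\mathcal E)\le2x\}\lesssim x^{K'-\dim\mathcal E}.$$
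The distance is Lipschitz in $P$ with constant $O(|\widetilde{\mathbf X}^I|_I)$, and this constant exceeds $1/x$ with probability $O(x^k)$. A union bound over an $x^2$-net of the unit sphere proves (2.6), if $K'$ is large enough.

For (i), take $\mathcal E=\mathcal P_M$ and $x=n^{-\epsilon/4}$, and apply a union bound over the $O(n)$ cubes. Write $v=q+\lambda^HP^\top\widetilde{\mathbf X}^I$ with $q\in\mathcal P_M$. Then $\lambda^H\|P\|_\infty\le n^{\epsilon/4}|v|_I$, so
$$\max_{T_i\in I}|v-q|\lesssim\Gamma n^{\epsilon/4}(\log n)|v|_I.$$
Also $\sup_I|q|\lesssim|q|_I\lesssim|v|_I+\max_{T_i\in I}|v-q|$, and (i) follows.

For (ii), take $I\in\mathcal D_h$ and $\mathcal E=\mathcal P_M+\mathbb R\phi_j$. For $v$ as above, $|\phi_j-v|_I\ge\varsigma h^H\|P\|_\infty$. Consequently
$$\operatorname{dist}(\phi_j,\mathcal P_M)\le(1+C|\widetilde{\mathbf X}^I|_I/\varsigma)\,|\phi_j-v|_I.$$
By (2.6), the factor exceeds a suitable constant with probability at most $\alpha/2$, uniformly in $I$. By Markov's inequality, the cubes on which it does so carry more than half of $d^2$ with probability at most $\alpha$. □

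**2.4. Lemma.** *For each $\alpha>0$ there is an event of probability at least $1-\alpha-o(1)$, determined by the field and the second half of the sample, on which*
$$\widetilde Y=\eta+e+\Delta,\qquad \max_i|\Delta_i|\le n^{-1/2}.$$
*On this event, given the field and the second half, the $e_i$ are independent and centred with bounded variances.*

*Proof.* Restrict to $\sup|\mathbf X|\le C_\alpha$ and the event in Lemma 2.3(i). Taylor expansion of the coefficients gives $v^*\in V_h^+$ with $\sup|v^*-\eta|\lesssim h^r$.

Compute norms on the second half. On a cube $I\in\mathcal D_h$, the projection of $Y-\mu(\eta)$ on $V_h^+$ has boundedly many coordinates. By the Marcinkiewicz–Zygmund inequality, its $|\cdot|_I$-norm is of order $(nh^D)^{-1/2}\asymp h^r$ in every $L^k$. With probability tending to one, it is thus at most $h^rn^\epsilon$ on all cubes.

On the sphere $|v-v^*|_I=h^rn^{2\epsilon}$, Lemma 2.3(i) gives $\max|v-v^*|\le1$. Since $\mu'$ is bounded below on compact sets, the criterion on $I$ exceeds its value at $v^*$ by at least
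$$nh^D\{c|v-v^*|_I^2-Ch^rn^\epsilon|v-v^*|_I\}>0.$$
By convexity the minimizer lies inside the sphere. So $|\widehat\eta-\eta|\lesssim h^rn^{3\epsilon}$ at the points of both halves.

Put $e_i=[Y_i-\mu\{\eta(T_i)\}]/\mu'\{\widehat\eta(T_i)\}$. Taylor's formula gives $|\Delta_i|\lesssim h^{2r}n^{6\epsilon}$, which is $o(n^{-1/2})$ because $r>D/2$. □

Let $\mathcal F$ be generated by the design points and $\{X_k(T_i):k\ne j,\ i\le n\}$. Let $\partial_u$ denote differentiation with respect to the vector $X_j$ in the direction $u$, with $\mathcal F$ fixed. Put $\delta_uF=\xi(u)F-\partial_uF$.

**2.5. Lemma.** *Let $\{u_a\}$ be an $\mathcal F$-measurable bump family at scale $\ell$. Let the $F_a$ be polynomials of bounded degree in $X_j$ with $\mathcal F$-measurable coefficients. Then*
$$E\Big\{\Big(\sum_a\delta_{u_a}F_a\Big)^2\Bigm|\mathcal F\Big\}\lesssim\ell^{-2H}\sum_aE(F_a^2\mid\mathcal F).$$

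*Proof.* For fixed $u$, the weight $\xi(u)$ is independent of the other sampled covariates. Given $\mathcal F$, write $X_j=E(X_j\mid\mathcal F)+GZ$, with $G$ invertible and $Z$ standard normal. Then $\xi(u)=Z^\top G^{-1}u$.

The sum therefore equals $Z^\top w-\operatorname{div}w$, where $w=\sum_aF_aG^{-1}u_a$. Gaussian integration by parts (Nualart 2006 [14], Section 1.3) bounds its second moment by $E|w|^2+E\|\nabla w\|_F^2$. The Hermite expansion bounds this by $(k+1)E|w|^2$ for polynomials of degree $k$. Finally, Lemma 2.1 gives $|w|^2\lesssim\ell^{-2H}\sum_aF_a^2$. □

For a function $\gamma$, write $\widetilde\gamma=\sum_IA_I(\psi_I\gamma)$. This map is bounded on each cube and fixes piecewise polynomials, by (2.5). Define
$$\bar\beta=\langle\widetilde\phi_j,1\rangle,\qquad s=\rho_n+\min_c\|\phi_j-c\|.$$
For $c\in\{\bar\beta,\bar\beta\pm s\}$ and $\gamma=\phi_j-c$, it follows that
$$s-\rho_n\le\|\gamma\|\lesssim s,\qquad \|\widetilde\gamma-\gamma\|\lesssim d. \tag{2.7}$$
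Call a term *negligible* if it is $O_P(\rho_n^2)+o_P(s^2)$.

**2.6. Lemma.** *Let $c\in\{\bar\beta,\bar\beta\pm s\}$, $\gamma=\phi_j-c$ and $z=\widetilde Y-cX_j$. Then*
$$\langle y(z),1\rangle=\bar\beta-c+O_P(N^{-1/2}+h^{D/2}s\log n). \tag{2.8}$$
*There are $W_1,W_2,W_3=O_P\{s(s+b^r)\}$ such that each $U_k(z)-W_k$ is negligible. Here $W_1=\|\Pi_b\widetilde\gamma\|^2$, while $W_2$ and $W_3$ are affine in $X_j$ given $\mathcal F$. With probability tending to one, their derivatives in the constant direction are*
$$\partial_1W_2=\|\Pi_b^\perp\gamma\|^2+O(sd),\qquad \partial_1W_3=2\|\Pi_h^\perp\gamma\|^2+O(\rho_n^2)+o(s^2). \tag{2.9}$$

*Proof.* By Lemma 2.3(i), we may restrict to the $\mathcal F$-measurable event on which
$$(\Pi_\lambda)_{ii}\le\omega_\lambda:=n^\epsilon/(n\lambda^D)\quad\text{for all $i$ and all dyadic }\lambda\ge\lambda_0.$$
Note that $\omega_\lambda\lesssim\lambda^{D/2}$. Expectations below are conditional on $\mathcal F$, and we suppress conditional moments of $\Gamma$, which are $O_P(1)$. We repeatedly use the equivalence of moments of Gaussian polynomials: for bounded degrees, the $L^2$ norm of a product is at most a constant times the product of the $L^2$ norms. Write $\partial_I$ and $\delta_I$ for $\partial_{\psi_I}$ and $\delta_{\psi_I}$.

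*Step 1: common bounds.* Put $R=\eta-cX_j$, so that $\partial_uR=\gamma u$. Consider a cube $I$ of side $\lambda\in[\lambda_0,b]$. Replace the coefficients in $R$ by their Taylor polynomials, and $X_j$ by $X_j^I$. The result $v$ lies in $V_\lambda$. The Taylor polynomial of $\gamma$ is $O(|\gamma|_I+\lambda^r)$ on $I$, so
$$\max_{T_i\in I}|R-v|\lesssim\Gamma(\lambda^r+\lambda^H|\gamma|_I\log n). \tag{2.10}$$
Consequently
$$\|\Pi_\lambda^\perp R\|_I\lesssim\Gamma(\lambda^{r+D/2}+\lambda^H\|\gamma\|_I\log n),\qquad \|\Pi_\lambda^\perp R\|\lesssim\Gamma(\lambda^r+\lambda^Hs\log n). \tag{2.11}$$
For $I\in\mathcal D_h$, this and (2.5) give
$$h^{-2H}E\|A_IR\|^2\lesssim a_I^2:=N^{-1}+\|\gamma\|_I^2\log^2n. \tag{2.12}$$

Each statistic has the form $\langle z,Bz\rangle$, where $B$ does not involve the responses. By Lemma 2.4 we may take $z=R+e+\Delta$. Expanding, and using the independence of the $e_i$, gives
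$$\langle z,Bz\rangle-\langle R,BR\rangle=O_P\Big(\frac{\|(B+B^\top)R\|}{\sqrt n}+\frac{\|B\|_F+\sum_i|B_{ii}|}{n}\Big). \tag{2.13}$$

Suppose that $\Lambda=\operatorname{diag}(B)$ has entries $O(\omega_\lambda)$. The matrix $B^{[\lambda]}$ has the same diagonal as $\Pi_\lambda\Lambda+\Pi_\lambda^\perp\Lambda\Pi_\lambda$, which has bounded rank on each cube. Bounding the diagonal by the nuclear norm gives
$$\sum_{T_i\in I}|B^{[\lambda]}_{ii}|\lesssim\omega_\lambda\lesssim\lambda^{D/2},\qquad I\in\mathcal D_\lambda. \tag{2.14}$$
This applies to $Q_\lambda$. It also applies to $B_I$, because $|(A_I^\top\Pi_b^\perp)_{ii}|\lesssim(nh^D)^{-1}+(nh^D)^{-1/2}\omega_b^{1/2}\lesssim\omega_h$.

*Step 2: proof of (2.8).* We have
$$\langle y(R),1\rangle=\langle\widetilde\gamma,1\rangle+\sum_I\delta_I\langle A_IR,1\rangle.$$
The first term is $\bar\beta-c$. By Lemma 2.5 and (2.12), the sum has second moment of order at most $h^D\sum_Ia_I^2\lesssim N^{-1}+h^Ds^2\log^2n$. The contribution of $e+\Delta$ is $O_P(n^{-1/2}\|\sum_I\xi_IA_I^\top1\|)=O_P(N^{-1/2})$.

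*Step 3: the statistic $U_1$.* Put $\pi_{II'}=\|1_I\Pi_b1_{I'}\|_F$ and $\theta=n^\epsilon(h/b)^D$. The rank and diagonal of $\Pi_b$ give
$$\sum_{I,I'}\pi_{II'}^2\lesssim b^{-D},\qquad \sum_{I'}\pi_{II'}^2\lesssim\theta.$$
Define
$$G_I=1_I\Pi_b\sum_{I'\ne I}\xi_{I'}A_{I'}R,\qquad \bar G_I=1_I\Pi_b(\widetilde\gamma-1_I\widetilde\gamma).$$
Then $\sum_I\|\bar G_I\|^2\lesssim s^2$ and $\|\bar G_I\|^2\lesssim\theta s^2$. Moreover, $G_I-\bar G_I=\sum_{I'\ne I}\delta_{I'}(1_I\Pi_bA_{I'}R)$. Lemma 2.5, applied coordinatewise, yields
$$E\|G_I\|^2\lesssim g_I^2:=\|\bar G_I\|^2+\sum_{I'}\pi_{II'}^2a_{I'}^2.$$
By (2.1),
$$\sum_Ia_I^2g_I^2\lesssim\frac{b^{-D}}{N^2}+\frac{s^2}{N}+\theta s^4\log^4n=O(\rho_n^4)+o(s^4). \tag{2.15}$$

For $I'\ne I$ we have $\partial_I\xi_{I'}=\kappa_{II'}$ and $\partial_IA_{I'}R=0$. The symmetric matrix $B$ of $U_1$ therefore satisfies $BR=\sum_IA_I^\top\delta_IG_I$. The product rule gives
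$$\langle R,BR\rangle=\sum_I\delta_I\langle A_IR,G_I\rangle+\sum_I\langle\widetilde\gamma,G_I\rangle .$$
Exchanging $I$ and $I'$, the last sum becomes
$$\sum_I\xi_I\langle\bar G_I,A_IR\rangle=\sum_I\delta_I\langle\bar G_I,A_IR\rangle+\|\Pi_b\widetilde\gamma\|^2-\sum_I\|\Pi_b1_I\widetilde\gamma\|^2 .$$
Both sums containing $\delta_I$ are negligible, by Lemma 2.5 and (2.15). The final sum is $O(\theta s^2)$.

In (2.13), the diagonal of $B$ vanishes. Also $n^{-2}E\|B\|_F^2\lesssim b^{-D}N^{-2}$ and $n^{-1}E\|BR\|^2\lesssim N^{-1}\sum_Ig_I^2$. Both are covered by the bound in (2.15). Thus $U_1(z)-W_1$ is negligible.

*Step 4: the statistic $U_2$.* Let $F_I=\langle R,B_IR\rangle$ and $W_2=\sum_I\partial_IF_I$, so that $U_2(R)=W_2+\sum_I\delta_IF_I$. Since $\|\Pi_h^\perp R\|_I\le\|\Pi_b^\perp R\|_I$,
$$|F_I|\lesssim\|\Pi_h^\perp R\|_I\,\|\Pi_b^\perp R\|_I .$$
By (2.10) at scale $b$ and the bound on $(\Pi_b)_{ii}$,
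$$\max_{I\in\mathcal D_h}\|\Pi_b^\perp R\|_I\lesssim\Gamma n^\epsilon h^{D/2}(b^r+b^{-D/2}s).$$
Lemma 2.5 and (2.11) now bound the $L^2$ norm of $\sum_I\delta_IF_I$ by a multiple of
$$N^{-1/2}(b^r+s)+n^\epsilon(\log n)\,s\{h^{D/2}b^r+(h/b)^{D/2}s\}.$$
This is negligible by (2.1).

For $B=\sum_I\xi_IB_I$, (2.11) and (2.14) show that (2.13) has order at most $N^{-1/2}(b^r+s)+h^{-H-D/2}/n$. The last term is of order $h^rN^{-1/2}$, so this is negligible too.

Finally, by (2.5) and the Cauchy–Schwarz inequality,
$$W_2=\sum_I\langle\gamma\psi_I,(B_I+B_I^\top)R\rangle=\langle\widetilde\gamma,\Pi_b^\perp R\rangle+O(s\|\Pi_h^\perp R\|).$$
So $W_2$ is affine in $X_j$ and has the stated order. The second equality holds for any vector in place of $R$, and $\partial_1$ replaces $R$ by $\gamma$. Together with (2.7) and $\|\Pi_h^\perp\gamma\|\le d$, this gives the first part of (2.9).

*Step 5: the statistic $U_3$.* Fix $\lambda$, write $\ell=\ell_\lambda$, and put
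$$\tau_\lambda=\ell^{-H}\lambda^{-D/2}/n\asymp\ell^{D/2-H}\lambda^{2r}.$$
Up to a bounded error, $\log\tau_\lambda$ is affine in $\log\lambda$. At the endpoints, $\tau_{\lambda_0}\lesssim\rho_n^2$ and $\tau_h\asymp h^rN^{-1/2}\lesssim(h/b)^r\rho_n^2$. Hence $\tau_\lambda\lesssim(\lambda_0/\lambda)^{c'}\rho_n^2$ for some $c'>0$, and
$$\sum_\lambda\tau_\lambda\lesssim\rho_n^2. \tag{2.16}$$

Let $F_J=\langle R,1_JQ_\lambda R\rangle$. The matrix $Q_\lambda=\Pi_\lambda^\perp Q_\lambda\Pi_\lambda^\perp$ is symmetric and block diagonal over $\mathcal D_\lambda$, with blocks of bounded Frobenius norm. By (2.11),
$$|F_J|\lesssim\Gamma^2(\ell^D\lambda^{2r}+\lambda^{2H}\|\gamma\|_J^2\log^2n).$$
Since $\ell\ge\lambda$, Lemma 2.5 bounds the $L^2$ norm of $\sum_J\delta_{\chi_J}F_J$ by a multiple of $\tau_\lambda+\lambda^Hs^2\log^2n$.

The expected contribution of this scale to the bound in (2.13) is at most a multiple of
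$$n^{-1/2}\ell^{-H}(\lambda^r+\lambda^Hs\log n)+\tau_\lambda\lesssim\tau_\lambda+n^{-1/2}s\log n.$$
Here we used (2.14) and $\lambda^{r+D/2}\lesssim n^{-1/2}$. By (2.16), both bounds sum over $\lambda$ to a negligible quantity.

Because $\chi_J=1$ on $J$, what remains is
$$W_3=\sum_\lambda\sum_J\partial_{\chi_J}F_J=2\sum_\lambda\langle\gamma,Q_\lambda R\rangle.$$
It is affine in $X_j$ and has the stated order by (2.11). The projections telescope, so
$$\partial_1W_3=2\|\Pi_h^\perp\gamma\|^2-2\|\Pi_{\lambda_0}^\perp\gamma\|^2+O(\omega_{\lambda_0}s^2).$$
Since $\|\Pi_{\lambda_0}^\perp\gamma\|\lesssim\lambda_0^r\lesssim\rho_n$, the proof is complete. □

**2.7. Theorem.** *(Selection Consistency at the Minimax Rate). Suppose that (A1)–(A4) hold and $0<H<r+D/2$. For every $\alpha>0$ there are constants $C_1,C_2$ such that the rule (2.2) with $t_n=C_1\rho_n^2$ satisfies*
$$\limsup_n\ \sup_{\phi\in\Theta(C_2\rho_n)}\Pr(\widehat S_2\ne S_2)\le\alpha .$$
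*If $\rho_n=o(t_n^{1/2})$ and $t_n^{1/2}=o(\rho_n')$, then $\Pr(\widehat S_2=S_2)\to1$ uniformly over $\Theta(\rho_n')$.*

*Proof.* Since $p$ is fixed, it suffices to treat one $j$. The function $c\mapsto\langle y(\widetilde Y-cX_j),1\rangle$ is affine and vanishes at $\widehat\beta$. By (2.8) its slope is $-1+o_P(1)$, and
$$\widehat\beta-\bar\beta=O_P(N^{-1/2}+h^{D/2}s\log n)=o_P(s).$$
Each $U_k(\widetilde Y-cX_j)$ is quadratic in $c$, and is $O_P\{s(s+b^r)\}$ at the three points $\bar\beta,\bar\beta\pm s$. By Lagrange interpolation, replacing $\bar\beta$ by $\widehat\beta$ changes it by $O_P\{|\widehat\beta-\bar\beta|(s+b^r)\}$. This is negligible by (2.1). Therefore, with $\gamma=\phi_j-\bar\beta$,
$$U_k(\widetilde Y-\widehat\beta X_j)=W_k+O_P(\rho_n^2)+o_P(s^2),\qquad k=1,2,3. \tag{2.17}$$

If $\phi_j$ is constant, then $\gamma=0$, $s=\rho_n$ and every $W_k$ vanishes. All three statistics are $O_P(\rho_n^2)$, which determines $C_1$.

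Now let $\phi_j$ be nonconstant. Taylor approximation on the cubes of $\mathcal D_{\lambda_0}$ gives $\|\phi_j-c\|_2\lesssim\|\phi_j-c\|+\lambda_0^r$ for every $c$. Hence $s\gtrsim\|\phi_j-\int\phi_j\|_2$, and $s/\rho_n$ is as large as we wish if $C_2$ is large. In particular, $\|\gamma\|\ge3s/4$. Fix a small $c_1>0$. At least one of the following three cases occurs.

1. If $d\ge c_1s$, then Lemma 2.3(ii) and (2.9) give $\partial_1W_3\gtrsim s^2$ outside an event of arbitrarily small probability. The implied constant and the required $C_2$ depend on that probability.
2. If $d<c_1s$ and $\|\Pi_b^\perp\gamma\|\ge s/2$, then (2.9) gives $\partial_1W_2\ge s^2/8$.
3. If $d<c_1s$ and $\|\Pi_b\gamma\|\ge s/2$, then (2.7) gives $W_1\ge s^2/16$.

These events are $\mathcal F$-measurable. For $k=2,3$, the variable $W_k$ is Gaussian given $\mathcal F$, and its conditional covariance with $\xi(1)$ is $\partial_1W_k$. The constant function on $[0,1]^D$ has a smooth compactly supported extension, so Lemma 2.1 gives $\operatorname{Var}\xi(1)\lesssim1$. The conditional standard deviation of $W_k$ is therefore at least a constant times $|\partial_1W_k|$. Whatever its conditional mean, the relevant $W_k$ in cases 1 and 2 satisfies
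$$\Pr(|W_k|\le xs^2\mid\mathcal F)\lesssim x .$$

We conclude that, for a small $x>0$, $\max_k|W_k|>xs^2$ with probability as close to one as desired. For large $C_2$, the quantity $xs^2$ exceeds the sum of $t_n$ and the remainder in (2.17), again with probability close to one. Then $j\in\widehat S_2$. The same two arguments prove the last assertion. □

Under (A1)–(A5) and $0<H<r+D/2$, Theorems 2.2 and 2.7 show that $\rho_n$ is the minimax separation rate. The first term of (1.2) is the maximum exactly when
$$1-\frac{2H}{2r+D}\ge\frac{8r(2r+D)}{(4r+D)^2},$$
that is, when $H\le H_*$.

### 2.4. Computation

The pilot $\widehat\eta$ solves a convex problem of bounded dimension on each cube. The projections, the bumps $\psi_I$ and the matrices $A_I$ also come from linear systems of bounded size. All weights $\xi(u)$ follow from one factorization of the $np\times np$ covariance matrix of the sampled covariates. Neither nonconvex optimization nor a search over subsets is required.

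## 3. Examples

**Example 1.** Let $D=1$, and let $\mathbf X$ be a Brownian motion with nonsingular covariance and an independent, nondegenerate, centred Gaussian starting point. Its reproducing kernel Hilbert space is the Sobolev space of order one, so (A2) holds with $H=1/2$. For $r=2$, the structure of a logistic or Poisson model is identified at the rate $n^{-9/25}$ and no faster.

**Example 2.** Let $D=2$ and $r=2$, and let $\mathbf X$ be an invertible linear transform of independent Matérn fields of smoothness $H$. The classical rate $n^{-2/5}$ holds for $H\le3/25$. For $3/25<H<3$ the rate is $n^{-5(3-H)/36}$. For $H>3$ no vanishing separation suffices.

Table 1 compares the minimax rate with three other rates. Its entries are computed from the formulas, not simulated.

**Table 1.** Exponents $a$ of rates $n^{-a}$.

| $(D,r,H)$ | Minimax identification | Classical testing at $n$ | Classical testing at $N$ | Estimation lower bound |
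|---|---|---|---|---|
| $(1,2,1/2)$ | $9/25$ | $4/9$ | $16/45$ | $8/25$ |
| $(1,2,3/2)$ | $9/50$ | $4/9$ | $8/45$ | $4/25$ |
| $(2,2,1/2)$ | $25/72$ | $2/5$ | $1/3$ | $5/18$ |
| $(2,2,1/10)$ | $2/5$ | $2/5$ | $29/75$ | $29/90$ |

## 4. Conclusions

The structure of a GVCPLM can be identified even when the covariates have no variation at a fixed value of the index. For Gaussian covariates of Matérn type with $0<H<r+D/2$, the exact rate is (1.2). It is smaller than the estimation error by a power of $n$, and it equals the classical testing rate when the covariates are rough enough.

The procedure uses the smoothness $r>D/2$ and the covariance of the field. The results assume a fixed number of covariates and coefficients that do not depend on the realized field. Adaptation to $r$, an unknown covariance, a diverging $p$ and the boundary case $H=r+D/2$ are not treated here.

## References

[1] Bolin, D, Wallin, J. *Spatial confounding under infill asymptotics.* arXiv:2403.18961, 2024.

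[2] Cai, Z, Fan, J, Li, R. *Efficient estimation and inferences for varying-coefficient models.* Journal of the American Statistical Association. **95**, 888–902, 2000.

[3] Candès, E, Fan, Y, Janson, L, Lv, J. *Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection.* Journal of the Royal Statistical Society, Series B. **80**, 551–577, 2018.

[4] Datta, A, Stein, ML. *Infill consistent estimability of the regression slope between Gaussian random fields under spatial confounding.* arXiv:2506.09267, 2025.

[5] Daubechies, I. *Ten Lectures on Wavelets.* SIAM, Philadelphia (1992).

[6] Fan, J, Zhang, C, Zhang, J. *Generalized likelihood ratio statistics and Wilks phenomenon.* Annals of Statistics. **29**, 153–193, 2001.

[7] Fournié, E, Lasry, JM, Lebuchoux, J, Lions, PL, Touzi, N. *Applications of Malliavin calculus to Monte Carlo methods in finance.* Finance and Stochastics. **3**, 391–412, 1999.

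[8] Gelfand, AE, Kim, HJ, Sirmans, CF, Banerjee, S. *Spatial modeling with spatially varying coefficient processes.* Journal of the American Statistical Association. **98**, 387–396, 2003.

[9] Hu, T, Xia, Y. *Adaptive semi-varying coefficient model selection.* Statistica Sinica. **22**, 575–599, 2012.

[10] Huang, X. *The spatial confounding endgame: resolution, roughness, and the limits of effect estimation.* arXiv:2611.38577, 2026.

[11] Ingster, YI, Suslina, IA. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York (2003).

[12] Li, D, Ke, Y, Zhang, W. *Model selection and structure specification in ultra-high dimensional generalised semi-varying coefficient models.* Annals of Statistics. **43**, 2676–2705, 2015.

[13] Li, D, Phillips, PCB, Gao, J. *Kernel-based inference in time-varying coefficient cointegrating regression.* Journal of Econometrics. **215**, 607–632, 2020.

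[14] Nualart, D. *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, Berlin (2006).

[15] Phillips, PCB, Li, D, Gao, J. *Estimating smooth structural change in cointegration models.* Journal of Econometrics. **196**, 180–195, 2017.

[16] Tsybakov, AB. *Introduction to Nonparametric Estimation.* Springer, New York (2009).

[17] Wang, M, Wang, X, Amin, M. *Identification and estimation for generalized varying coefficient partially linear models.* Hacettepe Journal of Mathematics and Statistics. **47**, 1041–1060, 2018.

[18] Xia, Y, Zhang, W, Tong, H. *Efficient estimation for semivarying-coefficient models.* Biometrika. **91**, 661–681, 2004.
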